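# Frequent growth rate perturbations and fisheries management: a square-root law and a quantile rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loisel considered a fishery whose biomass and growth rate jump at random times, and described the optimal critical biomass when jumps are rare. We ask what happens when the growth rate jumps often. We assume logistic growth, bounded effort, bounded multiplicative biomass jumps and a uniformly mixing growth kernel. We also assume that the critical biomass of the averaged model can be maintained with a fraction $\theta\in(0,1)$ of the maximal effort. As the growth jump rate $\lambda_r$ tends to infinity, we find the term of order $\lambda_r^{-1/2}$ in the critical biomass and the term of order $\lambda_r^{-1}$ in the value. Both involve a quantile of the growth outlook, that is, of the expected cumulative excess growth. The remainders are $O(\lambda_r^{-2/3})$ and $O(\lambda_r^{-4/3})$, and an example with $\theta=1/2$ attains both orders.

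**Recommendations for Resource Managers** (under these assumptions, with frequent, observed growth updates and no biomass jumps):

- At the averaged equilibrium biomass, use maximal effort when the growth outlook is below its $\theta$-quantiles, and close the fishery when it is above them.
- Rank environments by their outlook. A higher current growth rate can call for a lower critical biomass.
- Holding the biomass at the averaged equilibrium forgoes a gain of order $1/\lambda_r$, part of which is linear in the amplitude of the fluctuations.

## 1 Introduction

The productivity of a fish stock may change much faster than its biomass. It is then tempting to replace the growth rate by its mean and to hold the stock at the corresponding equilibrium [2]. We determine how the optimal policy departs from this prescription.

Harvesting under random jumps was studied by Ryan and Hanson [12]. In the framework of Piecewise Deterministic Markov Processes [3], Loisel [8] lets the growth rate jump as well. For small jump rates he shows that the critical biomass increases with the growth rate. He also shows that its response to small centered jumps depends on whether the equilibrium effort exceeds half the maximal effort. Parma [11] and Carson et al. [1] found in other models that harvests should anticipate changes in productivity. Hening, Tran and Ungureanu [5] study fast and slow switching numerically, and Ludwig [9] applies perturbation methods to small white noise.

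Averaging of control problems with fast switching is classical. For manufacturing systems, convergence of the value is proved in [7], and error bounds of order $\lambda_r^{-1/2}$ are given in [13]. Mitake and Tran [10] obtain the rate $\lambda_r^{-1/3}$ for coercive Hamilton–Jacobi systems that also oscillate in space. Such bounds do not identify the correction to the policy. The difficulty here is that the averaged biomass spends a positive time at the point where the effort is singular and the Hamiltonian is not differentiable. Our goal is to compute the corrections there, with sharp remainders. To our knowledge they have not been obtained before.

Section 2 presents the model and its average. Section 3 gives the expansions, their consequences for the effort, and applications to specific kernels. Proofs are in the appendices.

## 2 The model with updated biomass and growth rate

### 2.1 The biomass growth process

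We choose units of effort in which the catchability is one. Between updates,
$$\dot X_t=R_t\,g(X_t)-e_tX_t,\qquad g(x)=x(1-x/K),\qquad X_0=x>0. \tag{1}$$
The effort $e_t\in[0,\bar e]$ is progressively measurable with respect to the history of the updates. These are of two independent types:

- At rate $\lambda_x\ge0$, the biomass is multiplied by an independent copy of a variable $Z$ with values in a compact subset of $(0,\infty)$. We write $Q_xf(x)=\mathbb Ef(Zx)$.
- At rate $\lambda_r$, the growth rate jumps according to a Feller kernel $Q_r$ on a compact set $\mathcal R\subset(0,\infty)$, whose minimum is $\underline r$.

Let $P_t=\exp(t(Q_r-I))$. Our mixing assumption is:

**(H1)** $Q_r$ has an invariant probability $\mu$, and there is $\rho\in(0,1)$ such that $P_1(r,\cdot)\ge\rho\mu$ for all $r\in\mathcal R$.

This covers all finite irreducible chains, and independent redraws from any law on $\mathcal R$. We write $\langle f\rangle=\int f\,d\mu$ for averages in $r$, and $r_0=\langle r\rangle$. The *growth outlook* $\chi$ is the bounded solution of
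$$(I-Q_r)\chi=r-r_0,\qquad\langle\chi\rangle=0.$$
Thus $\chi(r)/\lambda_r=\int_0^\infty(\mathbb E_rR_t-r_0)\,dt$. For independent redraws, $\chi(r)=r-r_0$. We set $D=\langle r\chi\rangle$.

### 2.2 The control problem

With price $p>0$, cost $c\ge0$ and discount rate $\delta>0$, let
$$J(x,r,e)=\mathbb E\int_0^\infty \mathrm e^{-\delta t}(pX_t-c)e_t\,dt,\qquad V(x,r)=\sup_eJ(x,r,e).$$
We use the notation
$$\pi(x)=p-c/x,\qquad \phi=g\pi,\qquad v=V_x-\pi,\qquad \mathcal A=\delta I+\lambda_x(I-Q_x),$$
$$H(x,r,w)=\max_{0\le e\le\bar e}(rg(x)-ex)w=rg(x)w+\bar e\,x\,w^-,$$
where $w^\pm=\max(\pm w,0)$. The function $\phi(x)=(px-c)(1-x/K)$ is quadratic, with $\phi''=-2p/K$.

The first proposition is preparatory. Its bounds do not depend on the jump rates.

**Proposition 2.1.** *The function $V(\cdot,r)$ has a locally Lipschitz derivative. With $C_0=p\bar eK/\underline r$,*
$$0\le xV_x\le C_0,\qquad -2C_0\le x^2V_{xx}\le c\quad\text{a.e.} \tag{2}$$
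*The Bellman–Hamilton–Jacobi equation*
$$\mathcal AV+\lambda_r(I-Q_r)V=r\phi+H(x,r,v) \tag{3}$$
*holds everywhere. The function $v(\cdot,r)$ is nonincreasing and has at most one zero.*

*Let $x^*(r)=\inf\{x>0:v(x,r)<0\}$ be the critical value. It is optimal to use effort $0$ below $x^*(r)$, effort $\bar e$ above it, and at $x^*(r)$ the point of $[0,\bar e]$ nearest to $r(1-x^*(r)/K)$.*

### 2.3 The averaged model

Replace $R_t$ by $r_0$ and keep the biomass updates. Denote the corresponding $V,v,x^*$ by $V_0,v_0,x_0$, and the optimal biomass process by $X^0_t$. As in [8], we consider the case in which the critical value can be maintained:

**(H2)** $x_0>0$, and $\theta=r_0(1-x_0/K)/\bar e$ belongs to $(0,1)$.

Between updates, $X^0$ moves towards $x_0$ and stays there once it arrives. Its velocity is
$$b(x)=r_0g(x)-\bar e\,x\,\mathbf 1_{x>x_0}\quad(x\ne x_0),\qquad b(x_0)=0.$$
By (H2), $|b(x)|/x$ is bounded below by a positive constant for $x\neq x_0$.

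The next statement is a quantitative form of Loisel's second-order smooth fit [8, Propositions 2.2 and 2.4].

**Proposition 2.2.** *Assume (H2) and let $S=\mathcal AV_0-r_0\phi$. Then $V_0''$ is locally Lipschitz, $v_0'(x_0)=0$, and $S=bv_0$ is positive except at $x_0$. Near $x_0$,*
$$S'(x)=\kappa(x-x_0)+O((x-x_0)^2),\qquad \kappa=S''(x_0)\ge\frac{2r_0p}{K}+\frac{\delta c}{x_0^2}. \tag{4}$$
*The inequality is an equality when $\lambda_x=0$.*

Both propositions are proved in Appendix A.

## 3 The model with frequently updated growth rate

Throughout this section we assume (H1) and (H2). We let $\varepsilon=1/\lambda_r$ tend to $0$, with all other data fixed.

### 3.1 The value function and the optimal control

Put $\alpha=\phi'(x_0)$ and $\psi=\alpha\chi$, and define
$$\Lambda(s)=\bar e\,x_0\,\big\langle\theta(\psi-s)^++(1-\theta)(s-\psi)^+\big\rangle. \tag{5}$$
Up to a factor, this is the loss function of quantile regression [6]. It is convex and Lipschitz, and its minimizers are the $\theta$-quantiles of $\psi$ under $\mu$. Choose a minimizer $s_*$, put $\Lambda_*=\Lambda(s_*)$, and let
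$$\zeta(s)=\operatorname{sgn}(s-s_*)\sqrt{2(\Lambda(s)-\Lambda_*)/\kappa}. \tag{6}$$
The function $\zeta$ is nondecreasing, Hölder continuous with exponent $1/2$, and independent of the choice of $s_*$.

**Proposition 3.1.** *Under (H1) and (H2), uniformly in $r\in\mathcal R$,*
$$x^*(r)=x_0+\varepsilon^{1/2}\zeta(\psi(r))+O(\varepsilon^{2/3}). \tag{7}$$

**Proposition 3.2.** *Under (H1) and (H2), uniformly for $r\in\mathcal R$ and bounded $x$,*
$$V(x,r)=V_0(x)+\varepsilon\big[\chi(r)g(x)V_0'(x)+V_1(x)\big]+O(\varepsilon^{4/3}), \tag{8}$$
*where*
$$V_1(x)=\mathbb E_x\int_0^\infty \mathrm e^{-\delta t}\Big[D\,\big(g\,(gV_0')'\big)(X_t^0)+\Lambda_*\mathbf 1_{X^0_t=x_0}\Big]dt. \tag{9}$$

The proofs are in Appendix B. The first term in (9) is the usual white-noise correction for a fast environment. The second is earned only at the critical value. There the averaged manager is indifferent to the effort, so the timing of the effort can be adapted to the outlook.

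Equation (7) immediately gives the following rule.

**Corollary 3.1.** *If $\psi(r)$ is larger (respectively smaller) than every $\theta$-quantile of $\psi$, then for large $\lambda_r$ the optimal feedback at $(x_0,r)$ is $0$ (respectively $\bar e$).*

The sign of $\alpha$ is that of $(K+c/p)/2-x_0$. A good outlook therefore calls for closure when $x_0$ is below the biomass of maximal sustainable rent. The rule is reversed when $x_0$ is above it.

### 3.2 The case without biomass updates

Let $\lambda_x=0$. The equalities $S(x_0)=S'(x_0)=0$ become
$$\delta V_0(x_0)=r_0\phi(x_0),\qquad r_0\phi'(x_0)=\delta\pi(x_0). \tag{10}$$
The second is the classical golden rule, and (H2) says that its positive root can be maintained with an effort in $(0,\bar e)$; see [2].

Here $\alpha>0$. Indeed $\pi(x_0)=V_0'(x_0)\ge0$. If $\pi(x_0)=0$, then $c>0$ and $\phi'(x_0)=g(x_0)\pi'(x_0)>0$, contrary to (10).

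Let $q$ be the quantile function of $\chi$ and put $T=-\theta^{-1}\int_0^\theta q(u)\,du$. This is the mean deficit of the outlook over its worst fraction $\theta$. Define the *quantile effort*
$$e^\sharp(r)=\bar e\,\mathbf 1_{\psi(r)<s_*}.$$

**Proposition 3.3.** *Assume (H1), (H2) and $\lambda_x=0$. Start from $X_0=x_0$, with $R_0$ distributed according to $\mu$.*

*(i) The optimal gain is*
$$\langle V(x_0,\cdot)\rangle=V_0(x_0)\Big[1+\frac{\delta}{\lambda_r}\Big(\frac{T}{r_0}+\frac{D}{r_0^2}\Big)\Big]+O(\varepsilon^{4/3}). \tag{11}$$

*(ii) For every effort $e$ with expected gain $J$,*
$$\mathbb E\int_0^\infty \mathrm e^{-\delta t}\Big[\varepsilon x_0|\psi(R_t)-s_*|\,|e_t-e^\sharp(R_t)|+\frac{\underline rp}{2K}(X_t-x_0)^2\Big]dt\le\langle V(x_0,\cdot)\rangle-J+C\varepsilon^{4/3}, \tag{12}$$
*with $C$ independent of $e$ and of small $\varepsilon$.*

*(iii) Suppose that $\mu(\psi=s_*)=0$. Then the optimal efforts, and all efforts that are optimal up to $o(\varepsilon)$, satisfy*
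$$\mathbb E\int_0^\infty \mathrm e^{-\delta t}|e_t-e^\sharp(R_t)|\,dt\longrightarrow0 .$$

In case (iii) the biomass converges to the averaged equilibrium, but the effort does not approach the equilibrium effort $\theta\bar e$. It alternates between its two bounds.

Holding the biomass at $x_0$, when this is feasible, earns exactly $V_0(x_0)$. Formula (11) measures the resulting loss. If the fluctuations $r-r_0$ are multiplied by a positive factor, $T$ scales linearly and $D$ quadratically. For small fluctuations, the quantile term thus dominates the white-noise term.

### 3.3 Application to specific jump kernels

We keep $\lambda_x=0$ and (H2). The first example shows that the remainders in (7) and (8) cannot be improved in general.

**Proposition 3.4.** *Let each update draw $r_\pm=r_0\pm\Delta$ with equal probabilities, where $0<\Delta<r_0$. Put $x_\pm=x^*(r_\pm)$ and $A=\sqrt{2\bar e x_0\alpha\Delta|1-2\theta|/\kappa}$.*

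*(i) Up to $O(\varepsilon^{2/3})$, the pair $(x_-,x_+)$ equals $(x_0,\,x_0+A\sqrt\varepsilon)$ if $\theta<1/2$, and $(x_0-A\sqrt\varepsilon,\,x_0)$ if $\theta>1/2$.*

*(ii) If $\theta=1/2$, put $\beta=r_+g(x_0)$ and $a=(3\beta^2\alpha\Delta/\kappa)^{1/3}$. Then*
$$x_\pm=x_0\pm a\,\varepsilon^{2/3}+O(\varepsilon),$$
$$\langle V(x_0,\cdot)\rangle=V_0(x_0)+\varepsilon V_1(x_0)-\frac{\kappa a^2}{2\delta}\,\varepsilon^{4/3}+O(\varepsilon^{5/3}).$$

Half the maximal effort, which marks a change of sign in [8], here also changes the exponent. The next two examples show that monotonicity properties valid for rare updates do not extend to all rates.

**Corollary 3.2.** *(i) For independent uniform redraws on $[r_0-\Delta,r_0+\Delta]$, with $0<\Delta<r_0$,*
$$x^*(r)=x_0+\big(r-r_0+(1-2\theta)\Delta\big)\sqrt{\frac{\bar e x_0\alpha}{2\kappa\Delta\lambda_r}}+O(\varepsilon^{2/3}).$$
*If $\theta\ne1/2$, then $x^*(r_0)$ is not a monotone function of $\lambda_r\in[0,\infty)$.*

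*(ii) Let the updates follow the cycle $u\to4u\to5u\to u$, with $u>0$. If $\theta\neq2/3$, then $x^*(4u)>x^*(5u)$ for all large $\lambda_r$.*

Propositions 3.3 and 3.4 and Corollary 3.2 are proved in Appendix C.

## 4 Conclusion

Under (H1) and (H2), frequent updates of the growth rate spread the critical values over a range of order at most $\lambda_r^{-1/2}$. Their positions at this scale are given by the square root of a quantile loss. The minimum of the same loss gives the gain from timing the effort. Without biomass updates, and when the quantile carries no mass, every policy from the averaged equilibrium that is optimal to first order follows the quantile rule asymptotically. These results concern a fixed finite $\bar e$ and an observed growth rate. They do not describe intermediate jump rates.

## Appendix A

For $k\ge1$, the generator applied to $x^k$ is at most $Cx^k-k\underline r\,x^{k+1}/K\le C'-x^k$. Hence, uniformly in $t$, the effort and $\lambda_r$,
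$$\mathbb EX_t^k\le C_k(1+x^k). \tag{A1}$$
In particular $0\le V\le C(1+x)$. If $U$ is measurable and $C^1$ in $x$, and $U$ and $xU_x$ are polynomially bounded, Dynkin's formula gives
$$U(x,r)=\mathbb E\int_0^\infty \mathrm e^{-\delta t}\big[\mathcal AU+\lambda_r(I-Q_r)U-(R_tg-e_tX_t)U_x\big](X_t,R_t)\,dt. \tag{A2}$$

**Proof of Proposition 2.1.** Fix an effort process. The equation for $1/X$ is linear, so $1/X_t=A_t/x+B_t$, with $A_t>0$ and $B_t\ge0$ independent of $x$. Thus $J$, and hence $V$, is nondecreasing in $x$ and convex in $1/x$.

The derivative $j_t=\partial\log X_t/\partial\log x$ has no jumps and solves $\dot j=-RXj/K$, $j_0=1$. Therefore $\int_0^\infty X_tj_t\,dt\le K/\underline r$. It follows that $J$ and $V$ are $C_0$-Lipschitz in $\log x$.

Next we show that $V+c\log x$ is concave. Between updates, $e_t=R_t(1-X_t/K)-\frac d{dt}\log X_t$. Integrating by parts, as in the most rapid approach method [2], gives
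$$J+c\log x=\mathbb E\int_0^\infty \mathrm e^{-\delta t}\Big[pe_tX_t+\frac cKR_tX_t+c\delta\log X_t\Big]dt+C(r), \tag{A3}$$
where $C(r)$ depends neither on $x$ nor on $e$. The integrals converge because $|\log X_t|\le|\log x|+C(1+t+N_t)$, where $N_t$ counts the biomass updates.

Take two controlled pairs $(X^1,e^1)$ and $(X^2,e^2)$ driven by the same updates. Set
$$\hat X=\frac{X^1+X^2}2,\qquad \hat e=\frac{e^1X^1+e^2X^2}{X^1+X^2}\in[0,\bar e].$$
By concavity of $g$, $\hat X$ is a subsolution of (1) for the effort $\hat e$, with the same jump factors. The solution starting at $\hat X_0$ is therefore at least $\hat X$. The integrand in (A3) is nondecreasing in $X$ for fixed $e$, and concave in $(eX,X)$. Hence the continuous function $V+c\log x$ is midpoint concave, and so concave.

For one-sided derivatives, we have shown that $x^2V_x$ is nondecreasing and that $V_x+c/x$ is nonincreasing. Together these facts make $V_x$ locally Lipschitz and give (2). They also show that $v$ is nonincreasing. By (2), $v\to-p$ at infinity.

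Put $\nu=\delta+\lambda_x+\lambda_r$. The dynamic programming principle ([3]; see also [8, Appendix A]) states that
$$V(x,r)=\sup_e\Big\{\int_0^t\mathrm e^{-\nu s}\big[(px_s-c)e_s+(\lambda_xQ_xV+\lambda_rQ_rV)(x_s,r)\big]ds+\mathrm e^{-\nu t}V(x_t,r)\Big\},$$
where $e$ is deterministic and $x_s$ is the path without updates. Since $V$ is $C^1$ in $x$, letting $t\downarrow0$ gives (3).

Suppose that $v(\cdot,r)$ vanishes on an interval. There $\nu V=r\phi+\lambda_xQ_xV+\lambda_rQ_rV$. Add $(\lambda_x+\lambda_r)c\log x$ to both sides. The right side becomes strictly concave. The left side becomes $\nu px-\delta c\log x$ plus a constant, which is convex. This contradiction shows that $v(\cdot,r)$ has at most one zero.

Finally, (A2) and (3) give
$$V-J=\mathbb E\int_0^\infty \mathrm e^{-\delta t}\big[H(X_t,R_t,v)-(R_tg(X_t)-e_tX_t)v\big]dt. \tag{A4}$$
The stated feedback defines a path between successive updates and makes the integrand vanish. $\square$

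**Proof of Proposition 2.2.** Equation (3) for the averaged model reads $S=H(x,r_0,v_0)=bv_0$. This is positive away from $x_0$ and zero at $x_0$. Since $S'$ is locally Lipschitz, $S'(x_0)=0$.

On each side of $x_0$, $b$ is a polynomial with a nonzero limit at $x_0$. Thus $v_0=S/b$ has a locally Lipschitz derivative on each side up to $x_0$, and this derivative tends to $0$ at $x_0$. Consequently $V_0''$ and $S''$ are locally Lipschitz, and $V_0''(x_0)=c/x_0^2$.

By (2), $(Q_xV_0)''(x_0)=\mathbb E[Z^2V_0''(Zx_0)]\le c/x_0^2$. Differentiating the definition of $S$ twice now gives (4). $\square$

## Appendix B

We prove Propositions 3.1 and 3.2 together. In this appendix, $O(a)$ denotes a quantity bounded by $Ca(1+x)^k$, with $C$ and $k$ independent of $x>0$, of $r$ and of small $\varepsilon$.

By (H1), $P_1=\rho\mu+(1-\rho)P'$, where $P'$ is a Markov kernel preserving $\mu$. On centered functions, $P_1$ therefore contracts both the supremum norm and the $L^1(\mu)$ norm by $1-\rho$. Hence
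$$\mathcal Gf=\int_0^\infty(P_tf-\langle f\rangle)\,dt$$
is bounded in both norms. It vanishes on constants and satisfies $\mathcal G(I-Q_r)f=f-\langle f\rangle$ and $\mathcal Gr=\chi$.

Put $m=\langle v\rangle$, a continuous nonincreasing function of $x$.

**Step 1: first estimates.** We show that
$$V-V_0=O(\varepsilon),\qquad x(v-v_0)=O(\varepsilon). \tag{B1}$$

By (3), $V-\langle V\rangle=\varepsilon\mathcal GF$, where $F=r\phi+H(x,r,v)-\mathcal AV$. By (2), $F=O(1)$ and $xF_x=O(1)$ almost everywhere. Applying $\mathcal G$ to $F$ and to its difference quotients gives
$$V-\langle V\rangle=O(\varepsilon),\qquad x(v-m)=O(\varepsilon).$$
Since $H$ is affine in $r$, averaging (3) yields
$$\mathcal A\langle V\rangle=r_0\phi+H(x,r_0,m)+O(\varepsilon).$$

Apply (A2) to $\langle V\rangle$ in the averaged model. By (A1), we obtain the analogue of (A4), with $m$ in place of $v$, up to an error $O(\varepsilon)$ uniform in the effort. Its integrand is nonnegative, and it vanishes for the policy with critical value $\inf\{m<0\}$. Therefore $\langle V\rangle-V_0=O(\varepsilon)$. This proves the first part of (B1), and gives
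$$H(x,r_0,m)=S+O(\varepsilon). \tag{B2}$$

Derivatives of convergent concave functions converge wherever the limit is differentiable, so $m\to v_0$ pointwise. Fix a compact interval around $x_0$ on which $0<r_0g(x)<\bar ex$. On this interval,
$$H(x,r_0,w)\ge|w|/C,\qquad (x-x_0)^2/C\le S\le C(x-x_0)^2.$$
For small $\varepsilon$, $m$ has the sign of $v_0$ at both endpoints. By (B2), its zeros in the interval lie within $C'\sqrt\varepsilon$ of $x_0$.

By monotonicity, $m$ and $v_0$ have the same sign at every $x>0$ with $|x-x_0|>C'\sqrt\varepsilon$. There (B2) reads $b(m-v_0)=O(\varepsilon)$, and $|b|\ge x/C$. At the remaining points $S=O(\varepsilon)$, so both $m$ and $v_0$ are $O(\varepsilon)$. This proves (B1).

**Step 2: the equation near $x_0$.** Put $z=(x-x_0)/\sqrt\varepsilon$. Near $x_0$ we have $|v_0|\ge(x-x_0)^2/C$. By (B1) and monotonicity, we can fix $L$ so that, for all $r$,
$$v>2\varepsilon\|\psi\|_\infty\quad(z\le-L),\qquad v<-2\varepsilon\|\psi\|_\infty\quad(z\ge L). \tag{B3}$$
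Let $B=\{x:|z|\le L+1\}$. On $B$ we have $v=O(\varepsilon)$.

With $\Gamma=H(x,r,v)-\mathcal A(V-V_0)$, equation (3) gives, for all $x>0$,
$$\varepsilon^{-1}(I-Q_r)V=(r-r_0)\phi-S+\Gamma, \tag{B4}$$
$$V-\langle V\rangle=\varepsilon\chi\phi+\varepsilon\mathcal G\Gamma. \tag{B5}$$

On $B$, we have $\Gamma=O(\varepsilon)$ and $|\Gamma_x|\le C(|v_x|+\varepsilon)$ almost everywhere. Since $v$ is monotone and of size $O(\varepsilon)$, it follows that $\int_B|\Gamma_x|\,dx\le C\varepsilon$ for every $r$. Differentiate (B5), and use Fubini's theorem and the $L^1(\mu)$ bound on $\mathcal G$. This gives
$$\int_B\big\langle|v-m-\varepsilon\chi\phi'|\big\rangle\,dx\le C\varepsilon^2 .$$
Set $h=\varepsilon^{2/3}$. Since $\phi'=\alpha+O(\sqrt\varepsilon)$ on $B$, every subinterval of $B$ of length $h$ contains a point where
$$\big\langle|v-m-\varepsilon\psi|\big\rangle\le C\varepsilon^{4/3}.$$
We call such points *good*.

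Define the nondecreasing function $s(x)=-m(x)/\varepsilon$, and put
$$W=(\langle V\rangle-V_0)/\varepsilon,\qquad d=\mathcal AW(x_0)-\alpha Dg(x_0)-\Lambda_*.$$
By (B1), $W$ and $xW'$ are $O(1)$. Thus $\mathcal AW$ varies by $O(\sqrt\varepsilon)$ on $B$. Averaging (B4) gives
$$\langle H(x,r,v)\rangle=S+\varepsilon\mathcal AW. \tag{B6}$$
Since $r_0g(x_0)=\theta\bar ex_0$ and $\langle\psi\rangle=0$, we have for every real $s$
$$\langle H(x_0,r,\psi-s)\rangle=\alpha Dg(x_0)+\bar ex_0\big(\langle(s-\psi)^+\rangle-\theta s\big)=\alpha Dg(x_0)+\Lambda(s). \tag{B7}$$
Divide (B6) by $\varepsilon$ and use (4). At good points we obtain
$$\Lambda(s(x))-\Lambda_*=\frac\kappa2z^2+d+O(\varepsilon^{1/3}). \tag{B8}$$

**Step 3: $d=O(\varepsilon^{1/3})$.** There is a good point with $|z|\le\varepsilon^{1/6}$. The left side of (B8) is nonnegative, so $d\ge-C\varepsilon^{1/3}$.

For the upper bound we use a perturbed test function, in the spirit of Evans [4]. Let $\Phi(x)=px-c\log x$ and
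$$N(x,r)=V(x,r)-\Phi(x)-\varepsilon\chi(r)\phi(x_0)-\varepsilon(\psi(r)-s_*)(x-x_0).$$
The function $M(r)=\max_{x\in B}N(x,r)$ is bounded and measurable. Since $|s_*|\le\|\psi\|_\infty$, (B3) shows that the maximum is attained at an interior point $y_r$. There $v(y_r,r)=\varepsilon(\psi(r)-s_*)$.

We have $M\ge N(y_r,\cdot)$, with equality at $r$. Using (B4) and $\phi''=-2p/K$, we get
$$\varepsilon^{-1}(I-Q_r)M(r)\le-(r-r_0)\frac pK(y_r-x_0)^2-S(y_r)+\Gamma(y_r,r).$$
Since $\kappa\ge2r_0p/K$, the first two terms on the right sum to at most $C\varepsilon^{3/2}$. By (B1),
$$\Gamma(y_r,r)=\varepsilon H(x_0,r,\psi(r)-s_*)-\mathcal A(V-V_0)(x_0,r)+O(\varepsilon^{3/2}).$$
The resulting upper bound no longer involves $y_r$. Average it over $r$, using $\langle(I-Q_r)M\rangle=0$ and (B7). We obtain $0\le-\varepsilon d+C\varepsilon^{3/2}$. Hence $d=O(\varepsilon^{1/3})$.

**Step 4: proof of Proposition 3.1.** Put $\eta=\varepsilon^{1/6}$ and $f(z)=\zeta(s(x))$, a nondecreasing function of $z$. In the variable $z$, every subinterval of $B$ of length $\eta$ contains a good point. At good points, (B8) and Step 3 give $f(z)^2=z^2+O(\eta^2)$. Therefore
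$$\big||f(z)|-|z|\big|\le C\eta .$$

Comparison with a good point in $[-\eta,0]$ shows that $f\ge-C'\eta$ for $z\ge0$. Likewise $f\le C'\eta$ for $z\le0$. Hence $f(z)=z+O(\eta)$ at good points. By monotonicity,
$$\zeta(s(x))=z+O(\eta)\qquad\text{whenever }|z|\le L+\tfrac12. \tag{B9}$$

Now take $x=x^*(r)$, for which $|z|\le L$ by (B3). Let $Y$ be either $[x-h,x]$ or $[x,x+h]$. The increment of (B5) over $Y$ gives
$$\frac1h\int_Yv=\frac1h\int_Ym+\varepsilon\psi(r)+O(\varepsilon^{4/3}),$$
uniformly in $r$. On the first interval $v\ge0$, and on the second $v\le0$. Since $m$ is nonincreasing,
$$s(x-h)-C\varepsilon^{1/3}\le\psi(r)\le s(x+h)+C\varepsilon^{1/3}.$$
Apply $\zeta$, and use its monotonicity, its Hölder continuity and (B9). We find $\zeta(\psi(r))=z+O(\eta)$, which is (7). $\square$

**Step 5: proof of Proposition 3.2.** By (B1), $\Gamma=S+(r-r_0)gv_0+O(\varepsilon)$ for all $x>0$. Since $\phi+gv_0=gV_0'$, (B5) gives
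$$V-\langle V\rangle=\varepsilon\chi gV_0'+O(\varepsilon^2). \tag{B10}$$
It remains to show that $W=V_1+O(\varepsilon^{1/3})$. Let
$$\omega=\varepsilon^{-1}\langle(r-r_0)V\rangle-DgV_0'.$$
This function is $C^1$. We have $\omega=O(\varepsilon)$ by (B10).

Define the residual
$$\mathcal E=\mathcal AW-bW'-Dg(gV_0')'-\Lambda_*\mathbf 1_{x=x_0}.$$
By (A2) along $X^0$,
$$W(x)-V_1(x)=\mathbb E_x\int_0^\infty \mathrm e^{-\delta t}\mathcal E(X_t^0)\,dt.$$
Let $\tau_0=0$, and let $\tau_1<\tau_2<\cdots$ be the biomass update times. If $\lambda_x=0$, only the interval $[0,\infty)$ occurs. On $[\tau_n,\tau_{n+1})$ the path $X^0$ is monotone, and we split the integral into three parts.

*At $x_0$.* Here $b=0$ and $(gV_0')'=\alpha$, because $v_0(x_0)=v_0'(x_0)=0$. Thus $\mathcal E=d=O(\varepsilon^{1/3})$.

*In $B\setminus\{x_0\}$.* Here $\mathcal E=O(1)$. The speed is bounded below, so the time spent there is at most $C\sqrt\varepsilon$.

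*Outside $B$.* By (B3), $H(x,r,v)=(b+(r-r_0)g)v$. Then (B6) and $S=bv_0$ give $\mathcal E=g\omega'$. Along the path,
$$\mathcal E(X^0_t)=\frac gb(X^0_t)\,\frac d{dt}\omega(X_t^0).$$
The ratio $g/b$ equals $1/r_0$ below $x_0$. Above $x_0$ it equals $(1-x/K)/(r_0(1-x/K)-\bar e)$, which is bounded and monotone by (H2). Integration by parts therefore bounds this contribution by $C\varepsilon\,\mathrm e^{-\delta\tau_n}(1+X^0_{\tau_n})^k$.

The total contribution of the interval is at most $C\varepsilon^{1/3}\mathrm e^{-\delta\tau_n}(1+X^0_{\tau_n})^k$ in absolute value. By the compensation formula and (A1),
$$\mathbb E\sum_n\mathrm e^{-\delta\tau_n}(1+X^0_{\tau_n})^k\le(1+x)^k+C\lambda_x\mathbb E\int_0^\infty \mathrm e^{-\delta t}(1+X_t^0)^kdt=O(1).$$
Hence $W=V_1+O(\varepsilon^{1/3})$. With (B10), this proves (8). $\square$

## Appendix C

**Proof of Proposition 3.3.** (i) The process $X^0$ stays at $x_0$, so $\delta V_1(x_0)=\alpha Dg(x_0)+\Lambda_*$. Since $\alpha>0$,
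$$\Lambda_*=\bar ex_0\Big[\int_0^\theta(s_*-\alpha q(u))\,du-\theta s_*\Big]=\alpha r_0g(x_0)T .$$
By (10), $\alpha g(x_0)=\delta^2V_0(x_0)/r_0^2$. Averaging (8) gives (11).

(ii) Put $\xi_t=X_t-x_0$, and note that $0<X_t<K$. Since $(pX-c)e=R\phi(X)-\frac d{dt}\Phi(X)$,
$$J=\mathbb E\int_0^\infty \mathrm e^{-\delta t}\big[R_t\phi(X_t)-\delta(\Phi(X_t)-\Phi(x_0))\big]dt .$$
The convexity of $\Phi$, the quadratic form of $\phi$ and (10) imply
$$J-V_0(x_0)\le\mathbb E\int_0^\infty \mathrm e^{-\delta t}\Big[\alpha(R_t-r_0)\xi_t-\frac{\underline rp}K\xi_t^2\Big]dt .$$

Apply (A2) to $U=\varepsilon(\psi(r)-s_*)(x-x_0)$, which vanishes at time $0$. It shows that the first term of the integrand can be replaced by
$$\varepsilon(\psi(R_t)-s_*)\big(R_tg(X_t)-e_tX_t-\delta\xi_t\big).$$
This differs from $\varepsilon(\psi(R_t)-s_*)(R_tg(x_0)-e_tx_0)$ by at most
$$C\varepsilon|\xi_t|\le\frac{\underline rp}{2K}\xi_t^2+C'\varepsilon^2.$$
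Moreover,
$$(\psi-s_*)(rg(x_0)-ex_0)=H(x_0,r,\psi-s_*)-x_0|\psi-s_*|\,|e-e^\sharp(r)|.$$
The process $R$ is stationary. By (B7), the left side of (12) is therefore at most $V_0(x_0)+\varepsilon V_1(x_0)-J+C\varepsilon^2$. Now (8) gives (12).

(iii) For every $u>0$,
$$|e-e^\sharp|\le u^{-1}|\psi-s_*|\,|e-e^\sharp|+\bar e\,\mathbf 1_{|\psi-s_*|<u}.$$
Integrate and use (12). Let $\varepsilon\to0$ and then $u\to0$. $\square$

**Proof of Proposition 3.4.** Here $\psi(r_\pm)=\pm\alpha\Delta$, and $\Lambda$ has slope $\bar ex_0(1/2-\theta)$ between these two points. Part (i) follows from (7).

Let $\theta=1/2$. Then (7) gives $x_\pm-x_0=O(\varepsilon^{2/3})$. We work on an interval of that size containing $x_0$ and $x_\pm$. Write
$$v_\pm=v(\cdot,r_\pm),\qquad H_\pm=H(x,r_\pm,v_\pm),\qquad y=\frac{v_+-v_-}{2\varepsilon}-\alpha\Delta .$$
By (B4), the functions $H_\pm$ are $C^1$, with
$$H_\pm'=\pm\frac{v_+-v_-}{2\varepsilon}\mp\Delta\phi'+S'+\delta(v_\pm-v_0).$$
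Using (B1) and (4), we get
$$H_\pm'=\pm y+O(\varepsilon^{2/3}),\qquad(H_++H_-)'=2\kappa(x-x_0)+O(\varepsilon). \tag{C1}$$

Since $\bar ex_0=2r_0g(x_0)$, we have $0<r_\pm g(x)<\bar ex$ near $x_0$. Thus $H_\pm\ge0$, while $H_\pm(x_\pm)=0$. It follows that $H_\pm'(x_\pm)=0$, and so $y(x_\pm)=O(\varepsilon^{2/3})$. In particular
$$v_+(x_-)=2\alpha\Delta\varepsilon+O(\varepsilon^{5/3})>0,$$
which shows that $x_-<x_+$.

On $[x_-,x_+]$ we have $v_+\ge0\ge v_-$. Since $r_-g(x_0)-\bar ex_0=-\beta$, this gives $H_\pm=\pm\beta v_\pm+O(\varepsilon^{5/3})$. Hence
$$H_++H_-=2\beta\varepsilon(y+\alpha\Delta)+O(\varepsilon^{5/3}). \tag{C2}$$

Write $x=x_0+\varepsilon^{2/3}t$ and $x_\pm=x_0+\varepsilon^{2/3}a_\pm$, where $a_\pm$ are bounded. Integrating the second relation in (C1) from $x_-$ and using (C2) gives
$$y=\frac{\kappa}{2\beta}\,\varepsilon^{1/3}(t^2-a_-^2)+O(\varepsilon^{2/3}).$$
At $x_+$ this yields $a_+^2-a_-^2=O(\varepsilon^{1/3})$.

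Between $x_-$ and $x_+$, the function $H_+$ passes from $2\beta\alpha\Delta\varepsilon+O(\varepsilon^{5/3})$ to $0$. Integrating the first relation in (C1) therefore gives
$$\frac\kappa{2\beta}\int_{a_-}^{a_+}(a_-^2-t^2)\,dt=2\beta\alpha\Delta+O(\varepsilon^{1/3}).$$
In particular $a_+-a_-$ is bounded away from zero, so $a_++a_-=O(\varepsilon^{1/3})$. The integral is then $\frac43a_+^3+O(\varepsilon^{1/3})$. Hence $a_\pm=\pm a+O(\varepsilon^{1/3})$, as claimed.

Finally, (B6) and (C2) at $x_-$ give
$$\delta(\langle V\rangle-V_0)(x_-)=\beta\alpha\Delta\,\varepsilon-\frac{\kappa a^2}2\varepsilon^{4/3}+O(\varepsilon^{5/3}).$$
By (B1), replacing $x_-$ by $x_0$ changes the left side by $O(\varepsilon^{5/3})$. Since $D=\Delta^2$ and $T=\Delta$, we have $\delta V_1(x_0)=\beta\alpha\Delta$. This proves (ii). $\square$

**Proof of Corollary 3.2.** (i) Here $s_*=\alpha(2\theta-1)\Delta$. For $|s|\le\alpha\Delta$,
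$$\Lambda(s)-\Lambda_*=\frac{\bar ex_0(s-s_*)^2}{4\alpha\Delta},$$
and the formula follows from (7). The critical value $x^*(r_0)$ equals $x_0$ at $\lambda_r=0$ and tends to $x_0$ as $\lambda_r\to\infty$. If $\theta\ne1/2$, it differs from $x_0$ for large $\lambda_r$. It is therefore not monotone.

(ii) We have $r_0=10u/3$. The equation for $\chi$ gives
$$\chi(4u)-\chi(5u)=2u/3,\qquad \chi(5u)-\chi(u)=5u/3.$$
Between $\psi(5u)$ and $\psi(4u)$, the slope of $\Lambda$ is $\bar ex_0(2/3-\theta)\ne0$. Thus $\zeta(\psi(4u))>\zeta(\psi(5u))$, and (7) gives the result. $\square$
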